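# Proper Learning of Determinantal Point Processes: Conditioning and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) are standard models for diverse subsets, and using one requires fitting its kernel to data. Existing recovery guarantees depend on the smallest nonzero entry of the kernel and on the cycles of its support. They can be exponential in the number of items $N$ even for well-conditioned kernels. We determine the complexity of fitting a real symmetric kernel in total variation in terms of the condition number $\kappa$ of its likelihood kernel. We give an algorithm with sample and time complexity $\exp(O(\sqrt\kappa\log^2N))$ that makes no assumption on the entries or the support. It approximates the probability of every subset in relative error. Under the randomized exponential time hypothesis, the exponent is optimal up to a constant factor, from any constant $\kappa>1$ up to a small power of $N$. Below a sample size of this form, fitting a kernel takes time $\exp(N^{\Omega(1)})$, although $O(N^2\log N)$ samples suffice statistically. For arbitrary real symmetric kernels, the same algorithm attains any fixed excess log-loss per item in polynomial time.

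## 1 Introduction

Selecting a diverse subset of items is a basic task in summarization, search and recommendation. Determinantal point processes, introduced by Macchi (1975), are widely used for it because sampling, marginalization and conditioning all reduce to linear algebra on one kernel matrix (Kulesza and Taskar, 2012). These operations need a valid kernel. The natural learning problem is therefore *proper*: given samples of a DPP, return a kernel whose DPP is close to it.

In practice, kernels are fitted by local maximization of the likelihood (Gillenwater et al., 2014; Mariet and Sra, 2015). Global maximization is NP-hard on worst-case data sets (Grigorescu et al., 2022), but those data sets are not samples of a DPP. For samples of a DPP, Urschel et al. (2017) recover the kernel efficiently when its nonzero entries are large and its support has a basis of short cycles.

Neither result determines the cost of learning under the usual regularity condition that the eigenvalues stay away from $0$ and $1$. Such kernels can have tiny entries and long chordless cycles. This leaves two questions:

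> *Can a well-conditioned DPP be fitted without assumptions on its entries or its support?*
>
> *How does the cost depend on the condition number?*

We answer both. Our contributions are as follows.

• **Learning algorithm.** Moments of order $O(\sqrt\kappa\log N)$ suffice to compute a kernel that approximates all $2^N$ probabilities in relative error (Theorem 1). The proof combines a stable method for recovering cycle signs (Lemma 1) with a polynomial approximation of the log-likelihood that holds for every subset (Lemma 2).

• **Arbitrary kernels.** Without any spectral assumption, we find a kernel within Kullback–Leibler divergence $\epsilon N$ in time $(N/\epsilon)^{O(\epsilon^{-1}\log(2/\epsilon))}$ (Corollary 1).

• **Matching lower bound.** For a small constant $c_0$, any learner that uses at most $\exp(c_0\sqrt\kappa\log^2N)$ samples can be used to solve 3-SAT (Theorem 2). This holds at total variation error $0.99$, and already for kernels with spectrum in $[0.49,0.5]$. Under the randomized exponential time hypothesis, the optimal time is thus $\exp(\Theta(\sqrt\kappa\log^2N))$ (Corollary 2).

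**Notations.** All matrices are real. We write $A_S$ for a principal submatrix, $A\circ B$ for the entrywise product, $\|A\|$ for the spectral norm and $\|A\|_*$ for the nuclear norm. The mask $D_Y$ of a set $Y\subseteq[N]$ is the diagonal matrix with entry $0$ on $Y$ and $1$ elsewhere. Cycles are simple and have at least three edges. We identify them with their edge indicator vectors over $\mathbb F_2$. A *tour* of $S$ is a cycle with vertex set $S$. Logarithms are natural.

## 2 Related Work

Brunel et al. (2017) study the asymptotic rates of the maximum likelihood estimator. Gatmiry et al. (2020) learn DPPs as a step in a testing algorithm, with a sample size exponential in $N$. Grigorescu et al. (2022) prove hardness of approximating the maximum likelihood, and analyze the approximation given by a diagonal kernel. In the related setting of free fermions, Aaronson and Grewal (2021) learn from measurements in several bases, and Nietner (2023) proves hardness when the particle number is not preserved.

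The closest algorithm is that of Urschel et al. (2017), which builds on Rising et al. (2015). It estimates entry magnitudes from pairs, estimates the signs of chordless cycles, and solves a linear system over $\mathbb F_2$. We keep this outline. Their sample size grows as $(C/w_{\min})^{2\ell}$, where $w_{\min}$ is the smallest nonzero off-diagonal magnitude and $\ell\le N$ is the cycle length needed to span the cycle space. They ask which signs can still be learned from fewer samples. Our Lemma 1 recovers the sign of every short cycle of non-negligible weight, whatever its chords.

Chebyshev approximation of log-determinants (Han et al., 2015) and sandwiching polynomials (Bazzi, 2009) are established tools. Ye and Chen (2025) unroll an iterative solver for a masked linear system, uniformly over masks, to represent conditional Gaussian scores. Lemma 2 uses this device with a single Chebyshev iteration in place of their nested gradient descent.

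Carlson et al. (2016) show that it is NP-hard to decide whether a matrix has a positive semidefinite signing. Our reduction also encodes a formula in a signing. It must in addition hide the signing from samples and keep the kernel well conditioned. Tradeoffs between time and samples have been derived from NP-hardness for Boolean concept classes by Blanc et al. (2025).

## 3 Learning Determinantal Point Processes from Moments

This section defines the learning problem and states our estimator.

### 3.1 Well-Conditioned Kernels

A *kernel* is a symmetric $N\times N$ matrix $K$ with $0\preceq K\preceq I$. Its DPP is the law $P_K$ of a random set $Y\subseteq[N]$ with $\Pr(S\subseteq Y)=\det K_S$ for all $S$. Let $\sigma_i=1$ for $i\in Y$ and $\sigma_i=-1$ otherwise. Inclusion–exclusion gives the standard formula

$$
P_K(Y)=|\det(K-D_Y)|=2^{-N}\det\big(I+\operatorname{diag}(\sigma)(2K-I)\big).\tag{1}
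$$

A *proper learner* receives independent samples from $P_K$ and returns a kernel with rational entries.

**Assumption 1.** We are given rationals $0<\alpha<\beta<1$ such that $\alpha I\preceq K\preceq\beta I$.

Define

$$
a=\alpha(1-\beta),\qquad b=\beta(1-\alpha),\qquad \kappa=b/a .
$$

The likelihood kernel $L=K(I-K)^{-1}$ satisfies $P_K(Y)\propto\det L_Y$, and $\kappa$ is the bound that Assumption 1 places on its condition number. In the upper bounds we take $\kappa\ge2$. This can be arranged by decreasing $\alpha$ by a factor of at most two. The simplified rates in the abstract and introduction refer to $1/a\le\operatorname{poly}(N)$.

### 3.2 Estimating the Kernel

For $|S|\ge3$, let $H_S(K)=\sum_C\prod_{e\in C}K_e$, summed over the tours $C$ of $S$. Grouping permutations by their cycles and applying Möbius inversion over the partitions $\pi$ of $S$ gives

$$
H_S(K)=\frac{(-1)^{|S|-1}}2\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{U\in\pi}\det K_U.\tag{2}
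$$

Thus $H_S(K)$ can be estimated from samples. It mixes the signs of all tours of $S$. Algorithm 1 separates them by visiting cycles in an order that penalizes length. For an integer $k\ge16$ divisible by $8$, its parameters are

$$
\nu=(a/k)^{4k},\qquad \lambda=3k^3,\qquad \tau=\frac{\nu}{4(N\lambda)^k},\qquad \xi=\frac1{\lceil16k^{k+1}/\tau\rceil}.
$$

**Algorithm 1: Kernel Estimation from Short Cycles**

*Module I: Signs and magnitudes*

1. For $|S|\le k$, let $\mu_S$ be the empirical frequency of $S\subseteq Y$. Compute $\hat H_S$ by substituting $\mu_U$ for $\det K_U$ in (2).
2. For $i\ne j$, let $w_{ij}$ be the least positive multiple of $\xi$ that is at least $\sqrt{(\mu_i\mu_j-\mu_{ij})_+}$. Put $w(C)=\prod_{e\in C}w_e$ and $\rho(C)=\lambda^{-|C|}w(C)$.
3. Start with the $\mathbb F_2$-space $Z=\{0\}$ and the trivial character $\chi:Z\to\{\pm1\}$. Visit the cycles with $|C|\le k$ and $\rho(C)\ge\tau$ in nonincreasing order of $\rho$. If $C\notin Z$ and $C$ has vertex set $S$, set
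$$
\chi(C)=\operatorname{sign}\Big(\hat H_S-\sum_{C'\in Z\text{ a tour of }S}\chi(C')\,w(C')\Big),
$$
then add $C$ to the span $Z$ and extend $\chi$ multiplicatively.
4. Find edge signs that induce $\chi$ on $Z$ by Gaussian elimination. Let $A$ be the symmetric matrix with these signs, off-diagonal magnitudes $w_{ij}$ and diagonal $\mu_i$.

*Module II: Projection*

5. Return $\hat K$, obtained by clipping the eigenvalues of $A$ to $[a/2,\,1-a/2]$.

## 4 Likelihood Approximation via Masked Traces

The matrix $A$ need not be close to $K$, even after conjugation by a diagonal sign matrix, because long cycles may have the wrong signs. We show that it has nearly the right traces under every mask.

**Lemma 1 (Masked traces).** *Suppose $|\mu_S-\det K_S|\le\xi^2$ for all $|S|\le k$. Then*

$$
\big|\operatorname{tr}(A-D_Y)^j-\operatorname{tr}(K-D_Y)^j\big|\le\nu\qquad\text{for all }Y\subseteq[N],\ j\le k.\tag{3}
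$$

The proof is in Appendix A and does not use Assumption 1.

By (1), the log-likelihood is the sum of $\log|x|$ over the eigenvalues $x$ of $K-D_Y$. This matrix is indefinite. Since $\alpha I-D_Y\preceq K-D_Y\preceq\beta I-D_Y$, its eigenvalues lie in

$$
\Omega=[\alpha-1,\beta-1]\cup[\alpha,\beta].
$$

The quadratic $q(x)=x(x+1-\alpha-\beta)$ maps both intervals onto $[a,b]$. So $q(K-D_Y)$ is positive definite with condition number at most $\kappa$ for every mask, and Chebyshev iteration inverts it at rate $1/\sqrt\kappa$.

**Lemma 2 (From traces to probabilities).** *Suppose Assumption 1 holds and a symmetric matrix $A$ satisfies (3). Then its clipped version $\hat K$ satisfies*

$$
\max_Y\big|\log P_{\hat K}(Y)-\log P_K(Y)\big|\le \frac{Nk^2}{a}\exp\Big(-\frac{k}{16\sqrt\kappa}\Big).
$$

The two lemmas give our upper bound.

**Theorem 1.** *Suppose Assumption 1 holds and let $\epsilon\in(0,1)$. For a suitable $k=O\big(\sqrt\kappa\log\frac2{a\epsilon}\big)$, Algorithm 1 uses $(Nk/a)^{O(k)}$ samples and time. With probability at least $0.99$, it returns a kernel satisfying*

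$$
\max_Y\big|\log P_{\hat K}(Y)-\log P_K(Y)\big|\le\epsilon N .
$$

*In particular, $\exp\big(O(\sqrt\kappa\log^2\frac{2N}{a\epsilon})\big)$ samples and time suffice for $e^{-\epsilon}\le P_{\hat K}(Y)/P_K(Y)\le e^{\epsilon}$ for all $Y$, and hence for total variation error $\epsilon$.*

Lemma 2 and Theorem 1 are proved in Appendix B. The relative error guarantee survives conditioning: given any pattern of included and excluded items, however rare, all conditional probabilities are correct within a factor $e^{2\epsilon}$.

As an example, let $K$ have diagonal $1/2$ and entries $\pm1/8$ along an $N$-cycle. Recovering its signs takes $e^{\Omega(N)}$ samples (Urschel et al., 2017, Theorem 2). Its spectrum lies in $[1/4,3/4]$, so Theorem 1 applies with $\kappa=9$.

Adding noise to the samples makes any kernel well conditioned, which gives the following.

**Corollary 1.** *Let $K$ be any kernel and let $\epsilon\in(0,1)$. With $(N/\epsilon)^{O(\epsilon^{-1}\log(2/\epsilon))}$ samples and time, one finds with probability at least $0.99$ a kernel $\hat K$ such that $P_{\hat K}(Y)\ge e^{-\epsilon N}P_K(Y)$ for all $Y$. In particular, $\operatorname{KL}(P_K\|P_{\hat K})\le\epsilon N$.*

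## 5 Matching Lower Bound and Sample Threshold

We now show that both factors in the exponent $\sqrt\kappa\log^2N$ are needed. Let $\mathcal K(N,\kappa)$ be the set of kernels with spectrum in $[1/(1+\kappa),1/2]$. Equivalently, $\kappa^{-1}I\preceq L\preceq I$.

**Theorem 2.** *For each $\kappa_0>1$ there is $c_0>0$ with the following property. Let $\kappa=\kappa(N)$ be rational and computable in time $\operatorname{poly}(N)$, with $\kappa_0\le\kappa\le N^{1/2048}$ for large $N$. Suppose a learner uses time $T(N)$ and at most $\exp(c_0\sqrt\kappa\log^2N)$ samples. Suppose that for every $K\in\mathcal K(N,\kappa)$ it returns, with probability at least $2/3$, a kernel $\hat K$ with $\operatorname{TV}(P_{\hat K},P_K)\le0.99$.*

*Then 3-SAT with at most $n$ variables and $n$ clauses has a randomized algorithm with one-sided error and running time $\operatorname{poly}(N,T(N))$, where $N=n^{2048}$.*

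The proof is in Appendix C. The output $\hat K$ need not be well conditioned, and we have not optimized the constant $2048$.

The hard kernels store a truth assignment in the signs of cycles of length $\Omega(\sqrt\kappa\log N)$. Each vertex on a cycle weakens the effect of that cycle on the samples by a factor $N^{-\Omega(1)}$. Samples can therefore be simulated without knowing the assignment. The same signs have a much larger effect on the smallest eigenvalue, so any valid kernel that fits the samples reveals a satisfying assignment.

The randomized exponential time hypothesis (rETH) states that no bounded-error algorithm decides 3-SAT with at most $n$ variables and $n$ clauses in time $2^{o(n)}$. This form is equivalent to the usual one by sparsification (Impagliazzo et al., 2001).

**Corollary 2.** *Let $\kappa$ be as in Theorem 2.*

1. *The class $\mathcal K(N,\kappa)$ is properly learnable to total variation error $0.01$ in time $\exp(O(\sqrt\kappa\log^2N))$.*
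2. *Under rETH, no proper learner reaches error $0.99$ in time $\exp(c_0\sqrt\kappa\log^2N)$.*
3. *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time proper learner reaches error $0.99$, even for kernels with spectrum in $[0.49,0.5]$.*

**Remark 1.** The obstruction is computational. Each set $\{Y:P_K(Y)>P_{K'}(Y)\}$ is defined by one polynomial inequality of degree at most $N$ in $N(N+1)$ parameters. These sets have VC dimension $O(N^2\log N)$ (Goldberg and Jerrum, 1995). The minimum distance estimator therefore learns any kernel properly from $O(N^2\log N/\epsilon^2)$ samples (Devroye and Lugosi, 2001). Under rETH, a learner with at most $\exp(c_0\sqrt\kappa\log^2N)$ samples cannot run in time $\exp(o(N^{1/2048}))$. With a larger constant in place of $c_0$, the time becomes polynomial in the sample size.

## 6 Conclusion and Discussion

Under rETH, properly learning a DPP with condition number $\kappa$ takes time $\exp(\Theta(\sqrt\kappa\log^2N))$. The factor $\sqrt\kappa\log N$ is the length of the cycles whose signs matter. The remaining factor $\log N$ is the cost of estimating one more order of moments.

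The lower bound relies on the learner returning a real symmetric kernel, and says nothing about other representations of the distribution. The upper bound also uses real entries, since it solves for signs over $\mathbb F_2$. We leave complex Hermitian kernels and the optimal exponent for sparse kernels to future work.

## A Proof of Lemma 1

### A.1 Key Steps for Proving Lemma 1

**Step 1.** We replace $K$ by a nearby matrix $K^\circ$ whose magnitudes are exactly the estimated ones.

**Step 2.** We show that the current cycle outweighs all other tours of unknown sign, so its sign is read correctly.

**Step 3.** We expand the masked traces in closed walks.

### A.2 Estimated Magnitudes

Let $K^\circ$ have diagonal $\mu_i$ and off-diagonal entries $\operatorname{sign}(K_{ij})w_{ij}$, where $\operatorname{sign}(0)=1$. We have $0<w_{ij}\le1$. Since $|\mu_i\mu_j-\mu_{ij}-K_{ij}^2|\le3\xi^2$, every entry of $K^\circ-K$ has magnitude at most $3\xi$.

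For $|S|\le k$, the absolute coefficients in (2) sum to at most $k^k$, and $S$ has at most $k^k$ tours. Hence

$$
|\hat H_S-H_S(K^\circ)|\le k^{k+1}\xi^2+3k^{k+1}\xi\le\tau/4.\tag{4}
$$

### A.3 The Dominant Tour

**Lemma 3.** *Let $C\notin Z$ be a cycle of length at most $k$. Suppose the subspace $Z$ contains every cycle of length at most $k$ whose value of $\rho$ exceeds $\rho(C)$. Let $C'\notin Z$ be a tour of the same vertex set with $j$ edges outside $C$. Then $w(C')\le\lambda^{-j}w(C)$.*

*Proof.* Put $\rho_e=w_e/\lambda\le1/\lambda$, and extend $\rho$ multiplicatively to paths.

A chord $e$ splits $C$ into arcs $P_1$ and $P_2$, each with at least two edges. Call $P_1$ *admissible* for $e$ if $e+P_2\notin Z$, and symmetrically for $P_2$. If $P_1$ is admissible, the hypothesis gives $\rho_e\rho(P_2)\le\rho(C)$, that is, $\rho_e\le\rho(P_1)$.

The cycles $e+P_1$ and $e+P_2$ sum to $C\notin Z$, so every chord has an admissible arc. If it has exactly one, say $P$, then $e+P\in Z$.

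Replace each chord in $C'$ by an admissible arc. This gives a closed walk on $C$ with at least $|C|+j$ steps. Let $n_e$ count its traversals of $e\in C$. Modulo 2, the walk equals $0$ or $C$. There are two cases.

- If some chord of $C'$ has two admissible arcs, switching between them adds $C$. We choose the arc that makes the walk equal to $C$.
- Otherwise the walk is congruent to $C'$ modulo $Z$. Since $C'\notin Z$, it again equals $C$.

Thus every $n_e$ is odd, and

$$
\rho(C')\le\prod_{e\in C}\rho_e^{\,n_e}=\rho(C)\prod_{e\in C}\rho_e^{\,n_e-1}\le\lambda^{-j}\rho(C).
$$

The claim follows because $|C'|=|C|$. ∎

### A.4 Proof of Lemma 1

We show by induction that $\chi$ agrees on $Z$ with the signs of $K^\circ$. Suppose the algorithm visits $C\notin Z$. The hypothesis of Lemma 3 holds because of the visiting order.

A tour with $j$ chords is specified by $j$ added edges and $j$ removed edges, so there are at most $k^{3j}$ such tours. The tours outside $Z$ other than $C$ therefore have total weight at most

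$$
w(C)\sum_{j\ge1}(k^3/\lambda)^j=w(C)/2 .
$$

By (4) and $w(C)\ge\tau$, the quantity whose sign is taken in line 3 lies within $3w(C)/4$ of $\prod_{e\in C}K^\circ_e$. Its sign is therefore correct, which completes the induction.

It follows that $A$ and $K^\circ$ give the same sign to every cycle with $|C|\le k$ and $w(C)\ge\tau\lambda^k$.

Expand $\operatorname{tr}(A-D_Y)^j$ and $\operatorname{tr}(K^\circ-D_Y)^j$ over the $N^j$ closed walks of length $j$. Corresponding terms have equal magnitudes. The off-diagonal edges that a walk uses an odd number of times split into edge-disjoint cycles of length at most $k$. If two corresponding terms differ in sign, one of these cycles has weight below $\tau\lambda^k$. All entries have magnitude at most one, so the term is also below $\tau\lambda^k$ in magnitude.

The two traces thus differ by at most $2(N\lambda)^k\tau=\nu/2$. Replacing $K^\circ$ by $K$ adds at most $3k\xi N^k\le\nu/4$. ∎

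## B Proofs of Lemma 2, Theorem 1 and Corollary 1

### B.1 Key Steps for Proving Lemma 2

The spectrum of $A-D_Y$ is not known in advance, so we need an error bound on the whole real line.

**Step 1.** We approximate a truncated logarithm by a polynomial. The error is bounded everywhere by a small multiple of a second polynomial that is at most $2$ on $\Omega$.

**Step 2.** We transfer the traces of both polynomials using (3), and bound the effect of clipping.

Let $m=k/8\ge2$ and let $T_m$ be the Chebyshev polynomial of degree $m$. Put

$$
u(y)=\frac{a+b-2y}{b-a},\qquad \gamma=\frac1{T_m(u(a/2))},\qquad f(x)=\log\max\{|x|,a/4\}.
$$

We use three standard facts: $|T_m|\le1$ on $[-1,1]$; outside that interval, $|T_m(z)|\ge|z|$ and $|T_m(z)|$ increases with $|z|$; and $T_m'\le m^2T_m$ on $[1,\infty)$.

Since $\kappa\ge2$, we have $b-a=\beta-\alpha\ge a$ and $u(a/2)=1+1/(\kappa-1)\le2$. The identity $T_m(\cosh\theta)=\cosh m\theta$ then gives

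$$
4^{-m}\le\gamma\le2\big(1+\sqrt{2/\kappa}\big)^{-m}\le2e^{-m/(2\sqrt\kappa)}.\tag{5}
$$

### B.2 A Global Polynomial Approximation

**Lemma 4.** *Let $\Psi(x)=1+T_m(u(q(x)))^4$. There is a polynomial $Q$ of degree at most $2m$, with $|Q|\le4m^2/a$ on $[\alpha,\beta]$, such that*

$$
|f(x)-Q(x)|\le\frac{5m^2\gamma}{a}\,\Psi(x)\qquad\text{for all }x\in\mathbb R .
$$

*Proof.* For $t\ge0$, the Chebyshev iterate for the equation $(y+t)z=1$ is

$$
p_t(y)=\frac{1}{y+t}\left(1-\frac{T_m(u(y))}{T_m(u(-t))}\right).
$$

This is a polynomial of degree $m-1$ in $y$. Let $\Theta(y)=\max\{1,|T_m(u(y))|\}$. We claim that

$$
\Big|p_t(y)-\frac1{y+t}\Big|\le\frac{2\gamma\,\Theta(y)}a\quad(y\ge a/2),\qquad\quad |p_t(y)|\le\frac{2m^2\,\Theta(y)}a\quad(y\in\mathbb R).\tag{6}
$$

The first bound follows from $T_m(u(-t))\ge1/\gamma$, and it implies the second for $y\ge a/2$. For $y<a/2$, both $u(y)$ and $u(-t)$ exceed one. The second bound then follows from the mean value theorem, $T_m'\le m^2T_m$ and $|u'|\le2/a$.

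Put $c=(\alpha+\beta-1)/2$, so that $|c|\le1/2$ and $q(x)=x(x-2c)=(x-c)^2-c^2$. Whenever $q(x)>0$,

$$
\log|x|=\frac12\log b+\frac12\int_b^{q(x)}\frac{dy}y+(x-c)\int_0^c\frac{ds}{q(x)+c^2-s^2}.\tag{7}
$$

Indeed, the first two terms sum to $\frac12\log|x(x-2c)|$, and the third equals $\frac12\log|x/(x-2c)|$. Define

$$
Q(x)=\frac12\log b+\frac12\int_b^{q(x)}p_0(y)\,dy+(x-c)\int_0^cp_{c^2-s^2}(q(x))\,ds .
$$

Write $\Theta=\Theta(q(x))$. Then $\Theta(y)\le\Theta$ for $y$ between $b$ and $q(x)$. Moreover, $|u(q(x))|\le\Theta$, which gives $|q(x)-b|\le\Theta$ and $|x-c|\le2\Theta$. By (6),

$$
|Q(x)|\le\frac1{2a}+\frac{3m^2\Theta^2}a .
$$

This proves the bound on $[\alpha,\beta]$, where $\Theta=1$.

If $q(x)\ge a/2$, then $|x|\ge a/4$ and $f(x)=\log|x|$. Equations (6) and (7) give $|f(x)-Q(x)|\le3\gamma\Theta^2/a$.

If $q(x)<a/2$, then $|x|\le2$, so $|f(x)|\le4/a$. In this case $\Theta\ge1/\gamma$, and hence $|f(x)-Q(x)|\le5m^2\Theta^2/a\le5m^2\gamma\Theta^3/a$.

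In both cases the claim follows from $\Theta^4\le\Psi(x)$. ∎

### B.3 Proof of Lemma 2

Let $v(x)=(\alpha+\beta-2x)/(\beta-\alpha)$ and $\Phi(x)=T_m(v(x))^2$. Each of $Q,\Psi,\Phi$ has degree at most $k$ and is bounded by $4m^2/a$ on $[\alpha,\beta]$. Interpolating at $k+1$ equally spaced points of this interval bounds the sum of its absolute coefficients by

$$
(k+1)(4m^2/a)(2k/a)^k\le(k/a)^{3k}.
$$

By (3) and (5), its traces at $A-D_Y$ and $K-D_Y$ differ by at most $(a/k)^k\le\gamma\le1$.

The spectrum of $K-D_Y$ lies in $\Omega$, where $f=\log|\cdot|$ and $\Psi\le2$. Applying Lemma 4 to the eigenvalues of both matrices gives

$$
\big|\operatorname{tr}f(A-D_Y)-\log P_K(Y)\big|\le\gamma+\frac{5m^2\gamma}a(4N+1)\le\frac{26m^2\gamma N}a.\tag{8}
$$

Next consider an eigenvalue $x$ of $A$ that is clipped. Its distance from $[\alpha,\beta]$ is at least $a/2$, so $|v(x)|\ge u(a/2)$ and $|T_m(v(x))|\ge1/\gamma$. Clipping moves it by at most $|v(x)|\le|T_m(v(x))|\le\gamma\Phi(x)$. The mask $D_{[N]}=0$ gives $\operatorname{tr}\Phi(A)\le N+1$. Therefore

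$$
\|\hat K-A\|_*\le2\gamma N .
$$

For symmetric matrices with ordered eigenvalues, Lidskii's inequality states that $\sum_i|\lambda_i(B)-\lambda_i(B')|\le\|B-B'\|_*$ (Bhatia, 1997, Chapter III). Since $f$ is $(4/a)$-Lipschitz,

$$
\big|\operatorname{tr}f(\hat K-D_Y)-\operatorname{tr}f(A-D_Y)\big|\le8\gamma N/a.\tag{9}
$$

All eigenvalues of $\hat K-D_Y$ have magnitude at least $a/2$, so $\operatorname{tr}f(\hat K-D_Y)=\log P_{\hat K}(Y)$. The errors in (8) and (9) sum to at most $28m^2\gamma N/a$. Now use (5) and $k=8m$. ∎

### B.4 Proof of Theorem 1

Since $\kappa\le1/a$, some $k=O(\sqrt\kappa\log\frac2{a\epsilon})$ makes the bound in Lemma 2 at most $\epsilon N/2$. By Hoeffding's inequality and a union bound, $O(\xi^{-4}k\log(2N))=(Nk/a)^{O(k)}$ samples give the hypothesis of Lemma 1 with probability at least $0.99$. Enumerating the cycles, tours and partitions fits within the same time bound, as does the linear algebra over $\mathbb F_2$.

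It suffices to compute line 5 as a symmetric rational matrix within spectral distance $\epsilon a/8$. Its spectrum then lies in $[a/4,1-a/4]$. By the argument for (9), this adds at most $\epsilon N/2$ to the error.

For the last statement of the theorem, replace $\epsilon$ by $\epsilon/N$. ∎

### B.5 Proof of Corollary 1

Flip the membership of each item in each sample independently with probability $\delta=\epsilon/4$. Expanding (1) gives

$$
P_K(Y)=2^{-N}\sum_S\det(2K-I)_S\prod_{i\in S}\sigma_i .
$$

The noise multiplies the term indexed by $S$ by $(1-2\delta)^{|S|}$. The noisy samples therefore follow the DPP with kernel $K_\delta=\delta I+(1-2\delta)K$. Considering the event that no item is flipped gives $P_{K_\delta}(Y)\ge(1-\delta)^NP_K(Y)\ge e^{-\epsilon N/2}P_K(Y)$.

Apply Theorem 1 to $K_\delta$ with $\alpha=1-\beta=\delta$ and accuracy $\epsilon/2$. Here $a=\delta^2$ and $\sqrt\kappa\le1/\delta$. ∎

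## C Proofs of Theorem 2 and Corollary 2

Notation in this appendix is local. Fix a nonempty 3-CNF formula with at most $n$ variables and $n$ clauses. By a standard linear-size reduction, we may assume that each clause has three distinct variables. Put $N=n^{2048}$, so $\kappa\le n$. We take $n$ large in terms of $\kappa_0$.

We write $u\simeq v$ when two vertices are equal or adjacent, and allow a walk to stay in place. A *signing* assigns a symmetric value $z(u,v)\in\{\pm1\}$ to these pairs, with $z(u,u)=1$. The sign of a walk is the product over its steps. A signing is *flat* if every triangle is positive.

A *switching* multiplies $z(u,v)$ by $d(u)d(v)$ for some $\pm1$-valued function $d$. Signings related by a switching are *equivalent*. On a connected graph, this holds exactly when they agree on all closed walks from one base point.

### C.1 Key Steps for Proving Theorem 2

**Step 1.** We build a graph with exactly two flat signings up to equivalence. They agree on short closed walks but give different spectral norms.

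**Step 2.** We combine copies of this graph into a matrix that is a kernel only for satisfying assignments.

**Step 3.** We simulate samples without knowing an assignment.

**Step 4.** We decode a satisfying assignment from any accurate kernel.

### C.2 The Variable Graph

Let $\ell$ be the largest odd integer at most $\sqrt\kappa$, so $\ell\ge\sqrt\kappa/3$. Put

$$
j=\Big\lceil\frac{540\kappa_0}{\kappa_0-1}\Big\rceil,\qquad g=\Big\lfloor\frac{\ell\log n}{j}\Big\rfloor\ge4,\qquad \rho=\frac{\kappa-1}{\kappa+2}.
$$

**Lemma 5.** *In time $\operatorname{poly}(n)$ one can construct a connected graph $X$ with $n\le|X|\le n^5$, a vertex $o$, a signing $s$, a set $H\subset X$ and a matrix $W$ indexed by $H$, with the following properties.*

1. *Every closed walk with fewer than $g$ steps is positive under $s$, and some closed walk is negative.*
2. *Every flat signing of $X$ is equivalent to $1$ or to $s$.*
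3. *$W_{uv}\ge12^{-j}$ if $u\simeq v$, and $W_{uv}=0$ otherwise.*
4. *$W\succeq0$, $\|W\|=1$, and $0\preceq W\circ s\preceq\rho I$.*

*Proof.* For large $n$ there is a prime $q\equiv1\pmod{20}$ in $[n,2n]$. Lubotzky et al. (1988) construct explicitly a connected, non-bipartite, 6-regular graph on $q(q^2-1)/2$ vertices. Its girth is at least $2\log_5q\ge\log n$, and its adjacency eigenvalues are at least $-2\sqrt5$.

Replace each edge by a path with $\ell$ edges. Call the resulting graph $G$ and its vertex set $H$. Then $G$ is non-bipartite, its girth is at least $\ell\log n$, and $|H|\le12n^3\ell$.

**The spectral gap.** For $f:H\to\mathbb R$, let $\mathcal Q=\sum_{uv\in E(G)}(f_u+f_v)^2$. Let $\mathcal Q_P$ be the part of this sum on one subdividing path $P$, with endpoints $u$ and $v$. As $\ell$ is odd, $f_u+f_v$ is an alternating sum of the $\ell$ edge sums along $P$. Hence $(f_u+f_v)^2\le\ell\mathcal Q_P$. Summing over paths and using $6-2\sqrt5\ge1$ gives

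$$
\sum_{u\text{ original}}f_u^2\le\ell\mathcal Q .
$$

In the same way, an interior vertex $w$ of $P$ satisfies $f_w^2\le2f_u^2+2\ell\mathcal Q_P$. The interior vertices thus contribute at most $12\ell\cdot\ell\mathcal Q+2\ell^2\mathcal Q$ to $\|f\|_2^2$. In total, $\|f\|_2^2\le15\ell^2\mathcal Q$.

Let $A_G$ and $\Delta$ be the adjacency and degree matrices of $G$, and put $W_\pm=I-(\Delta\mp A_G)/12$. Both matrices are positive semidefinite. The matrix $W_+$ is stochastic, and the last bound gives $\|W_-\|\le1-1/(180\kappa)$.

On $H$, declare $u\simeq v$ if $\operatorname{dist}_G(u,v)\le j$. Set $s(u,v)=(-1)^{\operatorname{dist}_G(u,v)}$ and $W=W_+^j$. Property 3 is immediate. By the girth bound, every walk from $u$ to $v$ that uses at most $j$ edges of $G$ uses a number of edges with the parity of the distance. Therefore $W\circ s=W_-^j$, and

$$
\|W\circ s\|\le\Big(1+\frac j{180\kappa}\Big)^{-1}\le\Big(1+\frac3{\kappa-1}\Big)^{-1}=\rho .
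$$

This proves property 4.

**The cone.** We attach a long cone over the double cover defined by $s$. Let $X$ consist of $H$, the vertices $(u,\varepsilon,t)\in H\times\{\pm1\}\times[g]$, and an apex $o$. Add the following edges.

- $(u,\varepsilon,t)\simeq(v,\varepsilon',t')$ if $u\simeq v$, $\varepsilon'=\varepsilon s(u,v)$ and $|t-t'|\le1$. The sign is $+1$.
- $(u,\varepsilon,1)\simeq v$ if $u\simeq v$. The sign is $\varepsilon s(u,v)$.
- $(u,\varepsilon,g)\simeq o$. The sign is $+1$.

Then $|X|=(2g+1)|H|+1\le n^5$.

**Property 1.** An odd cycle of $G$ is negative. Conversely, a negative closed walk in $H$ expands to an odd closed walk in $G$, so it has at least $\ell\log n/j\ge g$ steps.

Now take a closed walk in $X$ with fewer than $g$ steps. If it avoids $H$, it is positive. If it meets $H$, it cannot reach $o$. Label $(u,\varepsilon,t)$ by $\varepsilon$, and label the vertices of $H$ by $+1$. The sign of each step is the product of its two labels and the sign of its projection to $H$. The labels cancel around the walk. So the walk has the sign of its projection, which is positive.

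**Property 2.** Let $z$ be flat. The edges at $o$, the edges from $(u,\varepsilon,t)$ to $(u,\varepsilon,t+1)$, and the edges from $(u,+1,1)$ to $u$ form a spanning tree. Switch so that $z=1$ on this tree.

Triangles through $o$ give $z=1$ within level $g$. Two adjacent vertices in a level form a clique with their copies one level below. Downward induction therefore gives $z=1$ on all edges with no endpoint in $H$.

Let $y(u,\varepsilon)=z((u,\varepsilon,1),u)$, so $y(u,+1)=1$. For $u\simeq v$ and $\varepsilon'=\varepsilon s(u,v)$, the vertices $u$, $v$, $(u,\varepsilon,1)$, $(v,\varepsilon',1)$ form a clique. Hence

$$
z(u,v)=y(u,\varepsilon)\,y(v,\varepsilon'),\qquad z((u,\varepsilon,1),v)=y(v,\varepsilon').
$$

Multiplying the first identity over both values of $\varepsilon$ gives $y(u,-1)=y(v,-1)$. By connectivity, $y(u,\varepsilon)=\varepsilon^x$ for a single $x\in\{0,1\}$. The two identities then say that $z=s^x$. ∎

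### C.3 The Hard Kernel

For a clause $c$, let $V_c$ be the set of pairs $(c,u)$, where $u\in X^n$ and $u_i=o$ for every variable $i$ not in $c$. Let $V=\bigcup_cV_c$ and $h=|V|$. Then $n^3\le h\le n^{16}$.

Declare $(c,u)\simeq(c',v)$ if $u_i\simeq v_i$ for all $i$. An assignment $x\in\{0,1\}^n$ defines the signing

$$
S_x\big((c,u),(c',v)\big)=\prod_is(u_i,v_i)^{x_i}.
$$

By property 1, every closed walk in $V$ with fewer than $g$ steps is positive under $S_x$.

Let $b_{c,i}$ be the value of variable $i$ that falsifies its literal in $c$. Define a block-diagonal matrix $\Gamma$ on $V$. Its block for $c$ is supported on the vertices whose three active coordinates lie in $H$, where it equals $\bigotimes_{i\in c}(W\circ s^{b_{c,i}})$.

The corresponding block of $\Gamma\circ S_x$ is $\bigotimes_{i\in c}(W\circ s^{b_{c,i}+x_i})$. By property 4, it is positive semidefinite. Its norm is $1$ if $x$ falsifies $c$, and at most $\rho$ otherwise.

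Let $E$ be the indicator matrix of the distinct adjacent pairs at which $\Gamma$ vanishes. With $\omega=n^{-2}$, put

$$
M=\big(\tfrac12+\omega\big)\Gamma+\omega I+\frac\omega hE,\qquad M_x=M\circ S_x .
$$

Every pair $u\simeq v$ has $|M_{uv}|\ge\omega/h$. Since $\|E\circ S_x\|\le h$,

$$
\big(\tfrac12+\omega\big)\Gamma\circ S_x\preceq M_x\preceq\big(\tfrac12+\omega\big)\Gamma\circ S_x+2\omega I.\tag{10}
$$

Finally, replace each vertex by $R=h^7$ copies. Let $J$ be the $R\times R$ all-ones matrix. On the $p=h^8$ items of $V\times[R]$, define

$$
K_x=\tfrac12I-M_x\otimes J/R .
$$

Its eigenvalues are $1/2$ and the eigenvalues of $\frac12I-M_x$. Equation (10) has two consequences.

**(a)** If $x$ satisfies the formula, then $K_x\in\mathcal K(p,\kappa)$. Indeed, $0\preceq M_x\preceq(\rho/2+3\omega)I$, and for large $n$,

$$
\frac12-\frac1{1+\kappa}-\frac\rho2=\frac{\kappa-1}{2(\kappa+1)(\kappa+2)}\ge3\omega .
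$$

**(b)** If $x$ falsifies $c$, the principal submatrix of $K_x$ on $V_c\times[R]$ has an eigenvalue at most $-\omega$.

For a satisfying $x$, the target kernel $K^\star$ is the direct sum of $B=p^{15}$ copies of $K_x$, padded with a block $\frac12I$ to size $N$. This is possible because $Bp=h^{128}\le N$.

### C.4 Simulating Samples

**Lemma 6.** *For $1\le r\le g$, there is a sampler that uses only the formula and runs in time $h^{O(r)}$. Its output is within total variation distance $4h^{-r}$ of $P_{K_x}$, for every satisfying $x$.*

*Proof.* For $\sigma\in\{\pm1\}^p$, let $\bar\sigma_v$ be the average of $\sigma$ over the copies of $v$. By (1) and the identity $\det(I+UU')=\det(I+U'U)$, the density of $P_{K_x}$ with respect to the uniform law is

$$
F(\sigma)=\det\big(I-2\operatorname{diag}(\bar\sigma)M_x\big)=\sum_{U\subseteq V}\det(M_x)_U\prod_{v\in U}(-2\bar\sigma_v).
$$

Let $F_r$ be the sum restricted to $|U|<r$. For such $U$, each nonzero term of $\det(M_x)_U$ is a product over closed walks with fewer than $g$ steps. Thus $\det(M_x)_U=\det M_U$, and $F_r$ can be evaluated without $x$ in time $h^{O(r)}$.

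Since $0\preceq M_x\preceq I$, all its principal minors lie in $[0,1]$. Let $\mathcal E$ be the event that $\max_v|\bar\sigma_v|\le1/(2h^2)$. On $\mathcal E$, the terms with $|U|=i$ have total magnitude at most $h^{-i}$. So $|F-F_r|\le2h^{-r}$ and $F_r\in[1/2,3/2]$ on $\mathcal E$.

We have $F\le3^h$ everywhere. Under the uniform law, Hoeffding's inequality gives

$$
\mathbb E[F\mathbf 1_{\mathcal E^c}]\le3^h\cdot2h\,e^{-h^3/8}\le h^{-r},
$$

where we used $r\le g\le h$. Hence $\mathbb E|F-F_r\mathbf 1_{\mathcal E}|\le3h^{-r}$.

Propose uniform vectors $\sigma$, and accept each with probability $F_r(\sigma)\mathbf 1_{\mathcal E}/2$. A proposal is accepted with probability at least $1/4$, and the accepted vector is within distance $3h^{-r}$ of $P_{K_x}$. Limiting the number of proposals and the bits of precision to $\operatorname{poly}(h)$ adds at most $h^{-r}$. ∎

### C.5 Decoding an Assignment

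**Lemma 7.** *From any kernel $\hat K$ with $\operatorname{TV}(P_{\hat K},P_{K^\star})\le0.99$, a satisfying assignment can be computed in polynomial time.*

*Proof.* Put $\eta=p^{-7}$.

**One block has accurate small minors.** Suppose each of the $B$ blocks contains a set $U$ with $|U|\le3$ and $|\det\hat K_U-\det K^\star_U|>\eta$. Choose one such set per block, and keep at least $B/2$ of them whose differences have the same sign. Let $\Xi$ be the average of $\mathbf 1\{U\subseteq Y\}$ over the kept sets.

Fischer's inequality gives $\det K_{U\cup U'}\le\det K_U\det K_{U'}$ for $K\succeq0$ and disjoint $U,U'$. These indicators therefore have nonpositive covariances under any DPP. So $\Xi$ has variance at most $1/(2B)$ under both laws, while its two means differ by more than $\eta$. By Chebyshev's inequality, the total variation distance is at least $1-4/(B\eta^2)=1-4/p$, a contradiction.

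Hence some diagonal block $K'$ of $\hat K$ has all principal minors of order at most three within $\eta$ of those of $K_x$.

**This block defines a flat signing.** The diagonals of $K'$ and $K_x$ agree within $\eta$. Their squared off-diagonal entries agree within $3\eta$, so the magnitudes agree within $2\sqrt\eta$. Expanding a $3\times3$ determinant shows that their products around any triangle agree within $8\eta$.

Call two items adjacent if their vertices in $V$ are equal or adjacent. On distinct adjacent items, $K_x$ has magnitude at least $\omega/p\ge p^{-2}$. Since $2\sqrt\eta<p^{-2}$ and $8\eta<p^{-6}$, the matrix $K'$ is nonzero on these pairs and has the same triangle signs as $K_x$. These are also the triangle signs of the known matrix $K_0=\frac12I-M\otimes J/R$. Therefore $z=\operatorname{sign}(K'\circ K_0)$ is a flat signing of $V\times[R]$.

**Flat signings of products.** Consider a product of connected graphs in which two points are adjacent when they are equal or adjacent in every coordinate. Fix a base point. An *axis* is the set of points that differ from it in at most one specified coordinate.

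Under a flat signing, two walks inside a clique with the same endpoints have the same sign. The box spanned by one step is a clique. We may therefore split each step into single-coordinate steps, and exchange consecutive steps in different coordinates, without changing the sign. Sorting the steps by coordinate shows that a closed walk from the base point has sign equal to the product of the signs of its projections to the axes.

**Reading the assignment.** Apply this to $V_c\times[R]\cong X^3\times[R]$ with base point $(o,o,o,1)$. The factor $[R]$ is a clique and contributes no sign. By property 2, the restriction of $z$ to the axis of variable $i$ is equivalent to $s^{x'_{c,i}}$ for some bit $x'_{c,i}$. This bit can be read from one fixed closed walk that is negative under $s$.

If $c$ and $c'$ both contain $i$, their two axes form the product of $X$ with a two-point clique. The same argument gives $x'_{c,i}=x'_{c',i}$. The bits thus define one assignment $x'$, with unused variables set to $0$. On each $V_c\times[R]$, the signing $z$ is equivalent to $S_{x'}$.

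After conjugation by a diagonal sign matrix, the submatrix of $K'$ on $V_c\times[R]$ is therefore entrywise within $2\sqrt\eta$ of that of $K_{x'}$. If $x'$ falsified $c$, then by (b) this submatrix would have an eigenvalue at most $-\omega+2p\sqrt\eta<0$. This contradicts $\hat K\succeq0$.

So $x'$ satisfies the formula. The decoder computes $x'$ from each block and tests it. ∎

### C.6 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Let $m\le T(N)$ be the learner's sample size, and let $r$ be the least integer with $h^r\ge40mB$. We have $B\le N$, and

$$
h^g\ge n^g=\exp\big(\Omega(\sqrt\kappa\log^2N)\big),
$$

with an implied constant that depends only on $\kappa_0$. So $r\le g$ when $c_0$ is small enough and $n$ is large.

Generate $m$ samples by running Lemma 6 independently on each block and tossing fair coins for the padding. Since $h^r\le40mBh$, this takes time $\operatorname{poly}(m,N)$. Run the learner for at most $T(N)$ steps and apply the decoder of Lemma 7. Accept only if it finds a satisfying assignment.

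An unsatisfiable formula is never accepted. For a satisfiable formula, $K^\star\in\mathcal K(N,\kappa)$ by (a). The simulated data are within total variation distance $4mBh^{-r}\le1/10$ of $m$ samples from $P_{K^\star}$. The formula is therefore accepted with probability at least $2/3-1/10>1/2$. ∎

*Proof of Corollary 2.* Part 1 is Theorem 1 with $\beta=1/2$ and $\alpha=1/(1+\max\{\kappa,2\})$.

For part 2, a learner with the stated running time also meets the sample bound of Theorem 2. It would decide 3-SAT in time $\exp(O(\sqrt n\log^2n))=2^{o(n)}$, contradicting rETH.

Part 3 is Theorem 2 with $\kappa=\kappa_0=1.04$ and polynomial $T$. ∎
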